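\documentclass[final,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\cP}{{\mathcal P}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\begin{document}

\title{An elementary bound for $A(18,4)$ from the cut space of $K_5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $A(n,d)$ be the largest number of words in a binary code of length $n$ and minimum distance at least $d$. Tseng, Lai, and Yu proved that $A(18,4)\leq 6551$ by solving a semidefinite program numerically. We give a self-contained proof of about one page that needs no computer. It uses only the orthogonality of characters and a known integrality inequality, which we apply to the sixteen cuts of the complete graph $K_5$. A further hand calculation recovers the recent computer-assisted bounds $A(17,4)\leq 3272$ and $A(18,4)\leq 6543$.
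\end{abstract}

\section{Introduction}

Let $A(n,d)$ denote the largest size of a binary code of length $n$ in which any two words differ in at least $d$ positions. Most upper bounds on $A(n,d)$ for small $n$ start from the linear program of Delsarte~\cite{Del73}. Best and Brouwer~\cite{BB77} obtained linear programming bounds in closed form for single-error-correcting codes, and these give $A(18,4)\leq 2^{16}/10=6553.6$. Best~\cite{Bes80} lowered the bound to $6552$ with additional linear constraints.

The semidefinite programs of Schrijver~\cite{Sch05} and of Gijswijt, Mittelmann, and Schrijver~\cite{GMS12} left this value unchanged. Tseng, Lai, and Yu~\cite{TLY23} then proved that $A(18,4)\leq 6551$. They derived matrix inequalities from the block diagonalization of a split Terwilliger algebra and added linear constraints that depend on bounds for shorter codes and constant-weight codes. A numerical solver returned the value $6551.93$, and its error was estimated from the dual program.

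More recently, Chen, Zhu, and Long~\cite{CZL26} and, independently, Tseng and Yu~\cite{TY26} strengthened Delsarte's program by using the fact that each coset of a subspace contains an integer number of codewords. (We quote \cite{CZL26} from the account in \cite{TY26}.) The parity case of this idea goes back to Best, Brouwer, MacWilliams, Odlyzko, and Sloane~\cite{BBMOS78}. Both preprints report $A(17,4)\leq 3272$ and $A(18,4)\leq 6543$, the best bounds known to us. In \cite{TY26} the subspaces and multipliers are found by computer, and the proofs are completed by rational certificates and a verifier in supplementary files. For minimum distance six, Liu~\cite[Section 3.2]{Liu26} combined the same inequality for a single explicit subspace with a known dual solution of the linear program.

In this paper, we prove $A(18,4)\leq 6551$ by hand. Let $b_k$ be the mean square of the character sums of a code over the sets of $k$ coordinates. For an even code with $6552$ words, a second moment computation gives $5b_4+10b_6<58$. On the other hand, the cuts of $K_5$ sort the codewords into sixteen classes. Every class size differs from the mean $409.5$ by at least $1/2$, and this forces $5b_4+10b_6\geq 64$. No optimization problem is solved, and no bound for any other code is used.

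The second moment computation is a form of the Best--Brouwer argument, the integrality inequality is that of \cite{CZL26,TY26}, and we combine them in the way that Liu does for distance six. Both are proved here in full. Our contribution is to observe that the cut space of $K_5$ suffices on its own, and to derive the whole argument from a single identity. We also give hand proofs of the bounds $3272$ and $6543$. None of the numerical bounds is new, and we have not compared our subspaces with those in the certificate files of \cite{CZL26,TY26}.

Section~\ref{sec:char} bounds the $b_k$ from above, and Section~\ref{sec:cut} bounds them from below. Section~\ref{sec:bound} deduces the main theorem. The sharper bounds, on which the main theorem does not depend, are in Section~\ref{sec:gener}, and Section~\ref{sec:concl} concludes.

\section{Character sums and the Best--Brouwer inequality}\label{sec:char}

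We identify words of length $18$ with subsets of $\{1,\dots,18\}$. They form a vector space $\cP$ over $\mathbb{F}_2$ under the symmetric difference $\Delta$, and the distance between $X$ and $Y$ is $\abs{X\Delta Y}$. Let $\cE$ be the subspace of sets of even size. For $F\subset\cP$ and $S\in\cP$, define
\begin{equation*}
\widehat F(S)=\sum_{X\in F}(-1)^{\abs{S\cap X}}.
\end{equation*}
For a subspace $W$ of $\cP$, let $W^\perp$ consist of the sets that meet every member of $W$ in an even number of points. The sum of the character $S\mapsto(-1)^{\abs{S\cap Z}}$ over $W$ is $\abs{W}$ if $Z\in W^\perp$, and is $0$ otherwise. Expanding the square therefore gives
\begin{equation}\label{eq:orth}
\sum_{S\in W}\widehat F(S)^2=\abs{W}\cdot\abs{\{(X,Y)\in F^2: X\Delta Y\in W^\perp\}}.
\end{equation}
Let $F^*$ be the family of complements of the members of $F$. Since $\cE^\perp=\{\emptyset,\{1,\dots,18\}\}$, the case $W=\cE$ reads
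\begin{equation}\label{eq:even}
\sum_{S\in\cE}\widehat F(S)^2=2^{17}\left(\abs{F}+\abs{F\cap F^*}\right).
\end{equation}

From now on, $C\subset\cE$ is a code with $M$ words and minimum distance at least $4$. Such a code exists for every positive integer $M\leq A(18,4)$. Indeed, take $M$ words of an optimal code and replace the last coordinate of each by the parity of its other coordinates. The distances are then even and at least $3$. Define
\begin{equation*}
b_k=\binom{18}{k}^{-1}\sum_{\abs{S}=k}\widehat C(S)^2\geq 0.
\end{equation*}
Then $b_0=M^2$. As the codewords have even size, $\widehat C$ takes the same value on a set and on its complement, so $b_k=b_{18-k}$. Finally, let
\begin{equation*}
N=\{X\Delta\{i\}: X\in C,\ 1\leq i\leq 18\}
\end{equation*}
be the set of neighbors of the codewords.

The following lemma is the bound $10M\leq 2^{16}$ of \cite{BB77} with its remainder terms kept.

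\begin{lemma}\label{lem:upper}
We have
\begin{equation}\label{eq:upper}
10M^2+918b_2+9180b_4+18564b_6\leq 2^{11}\left(14M+\abs{N\cap N^*}\right)\leq 2^{16}M.
\end{equation}
\end{lemma}

\begin{proof}
No two codewords have a common neighbor. Hence $\abs{N}=18M$ and
\begin{equation*}
\widehat N(S)=\sum_{i=1}^{18}(-1)^{\abs{S\cap\{i\}}}\,\widehat C(S)=(18-2\abs{S})\,\widehat C(S).
\end{equation*}
Take (\ref{eq:even}) for $F=N$ and subtract four times (\ref{eq:even}) for $F=C$. This gives
\begin{equation*}
\sum_{S\in\cE}\left((18-2\abs{S})^2-4\right)\widehat C(S)^2
=2^{17}\left(14M+\abs{N\cap N^*}-4\abs{C\cap C^*}\right).
\end{equation*}
The factor $(18-2k)^2-4$ equals $320,192,96,32,0$ for $k=0,2,4,6,8$, and is unchanged when $k$ is replaced by $18-k$. So the left side is
\begin{equation*}
64\left(10M^2+6\binom{18}{2}b_2+3\binom{18}{4}b_4+\binom{18}{6}b_6\right).
\end{equation*}
The binomial coefficients are $153$, $3060$, and $18564$, and the first inequality follows. The second holds because $\abs{N\cap N^*}\leq\abs{N}=18M$.
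\end{proof}

\section{Cut space of the complete graph $K_5$}\label{sec:cut}

We begin with the integrality inequality of \cite{CZL26} and \cite[Theorem 7 and Corollary 10]{TY26}.

\begin{lemma}\label{lem:lower}
Let $W$ be a subspace of $\cP$ with $q$ elements, and write $M=aq+r$ with integers $a$ and $0\leq r<q$. Then
\begin{equation*}
\sum_{S\in W\setminus\{\emptyset\}}b_{\abs{S}}\geq r(q-r).
\end{equation*}
\end{lemma}

\begin{proof}
Let the $q$ cosets of $W^\perp$ contain $a+e_1,\dots,a+e_q$ codewords. The $e_i$ are integers with sum $r$, so $\sum_i e_i^2\geq r$. By (\ref{eq:orth}),
\begin{equation*}
\sum_{S\in W\setminus\{\emptyset\}}\widehat C(S)^2=q\sum_{i}(a+e_i)^2-(aq+r)^2=q\sum_i e_i^2-r^2\geq r(q-r).
\end{equation*}
The same holds for the image of $W$ under any permutation $\pi$ of the coordinates. The average of $\widehat C(\pi(S))^2$ over all $\pi$ is $b_{\abs{S}}$, and the lemma follows.
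\end{proof}

\begin{corollary}\label{cor:K5}
If $r$ is the remainder of $M$ modulo $16$, then
\begin{equation*}
5b_4+10b_6\geq r(16-r).
\end{equation*}
\end{corollary}

\begin{proof}
Label the edges of $K_5$ by the coordinates $1,\dots,10$. For a set $U$ of vertices, the cut $\delta(U)$ is the set of edges with exactly one end in $U$. Since $\delta(U)\Delta\delta(U')=\delta(U\Delta U')$, the cuts form a subspace of $\cP$. Its sixteen elements are the empty set, five cuts of size $4$ separating one vertex from the other four, and ten cuts of size $6$ separating two vertices from the other three. Apply Lemma~\ref{lem:lower} to this subspace.
\end{proof}

\section{Upper bound}\label{sec:bound}

\begin{theorem}\label{thm:main}
$A(18,4)\leq 6551$.
\end{theorem}

\begin{proof}
Otherwise we may take $M=6552=409\cdot 16+8$. By Corollary~\ref{cor:K5} and Lemma~\ref{lem:upper},
\begin{equation*}
117504=1836\cdot 64\leq 1836\,(5b_4+10b_6)\leq 9180b_4+18564b_6\leq M(2^{16}-10M)=6552\cdot 16=104832,
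\end{equation*}
a contradiction.
\end{proof}

\begin{remark}
The choice of $K_5$ is suggested by (\ref{eq:upper}). Since $8$ divides $6552$, Lemma~\ref{lem:lower} is useful only for subspaces with at least sixteen elements. The two large coefficients in (\ref{eq:upper}) are those of $b_4$ and $b_6$, and their ratio is almost $1:2$. The nonempty cuts of $K_5$ have sizes $4$ and $6$ in exactly this proportion.
\end{remark}

\section{Generalization}\label{sec:gener}

In this section, we apply the two lemmas with a few more subspaces and obtain the values of \cite{CZL26,TY26} for lengths $17$ and $18$. The \emph{enumerator} of a subspace $W$ is $\sum_{S\in W}z^{\abs{S}}$. For a sum of subspaces supported on disjoint sets of coordinates, the enumerators multiply.

\subsection{Codes of length $17$}

\begin{theorem}\label{thm:17}
$A(17,4)\leq 3272$.
\end{theorem}

\begin{proof}
Otherwise, making a code of length $17$ even as in Section~\ref{sec:char}, we obtain $C\subset\cE$ with $M=3273$ such that no codeword contains the coordinate $18$. Exactly $M$ members of $N$ contain this coordinate. The family $N\cap N^*$ is closed under taking complements, so half of its members contain it. Hence $\abs{N\cap N^*}\leq 2M$, and Lemma~\ref{lem:upper} gives
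\begin{equation}\label{eq:17}
918b_2+9180b_4+18564b_6\leq M(2^{15}-10M)=3273\cdot 38=124374.
\end{equation}

Take three disjoint triples of coordinates, and let $W$ be spanned by the even subsets of each triple. (This subspace belongs to the family used in \cite[(21)]{Liu26}.) It has $64$ elements and enumerator $(1+3z^2)^3$. Since $M\equiv 9\pmod{64}$, Lemma~\ref{lem:lower} and Corollary~\ref{cor:K5} give
\begin{equation*}
9b_2+27b_4+27b_6\geq 495,\qquad 5b_4+10b_6\geq 63.
\end{equation*}
Adding these with multipliers $100$ and $1200$, we get $900b_2+8700b_4+14700b_6\geq 125100$, which contradicts (\ref{eq:17}).
\end{proof}

\subsection{Sets of odd size}

Sorting the codewords by one coordinate shows that $A(n,4)\leq 2A(n-1,4)$. Thus Theorem~\ref{thm:17} already gives $A(18,4)\leq 6544$. To exclude equality, we also use the $b_k$ with $k$ odd.

\begin{theorem}\label{thm:18}
$A(18,4)\leq 6543$.
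\end{theorem}

\begin{proof}
Suppose that $M=6544$. By Theorem~\ref{thm:17}, every coordinate lies in exactly half of the codewords, so $b_1=0$. Identity (\ref{eq:orth}) with $W=\cP$ and $F=N$ is
\begin{equation}\label{eq:all}
\sum_{k=0}^{18}(18-2k)^2\binom{18}{k}b_k=2^{18}\cdot 18M.
\end{equation}
Subtracting (\ref{eq:even}) for $F=N$ and dividing by $64$, we find
\begin{equation*}
3672b_3+17136b_5+15912b_7=2^{11}\left(18M-\abs{N\cap N^*}\right).
\end{equation*}
Add this to the first inequality of (\ref{eq:upper}) and divide by $102$. The result is
\begin{equation}\label{eq:18}
9b_2+36b_3+90b_4+168b_5+182b_6+156b_7\leq\frac{M(2^{16}-10M)}{102}=\frac{6544\cdot 96}{102}<6160.
\end{equation}
Keeping only the terms $k=0,8,10,18$ of (\ref{eq:all}) gives $43758\,b_8\leq M(9\cdot 2^{16}-81M)=6544\cdot 59760$, so $b_8\leq 8960$.

We apply Lemma~\ref{lem:lower} to the following subspaces:
\begin{itemize}
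\item[(i)] all subsets of eight fixed coordinates, with enumerator $(1+z)^8$;
\item[(ii)] the span of $\{18\}$ and the cuts of $K_5$, with enumerator $(1+z)(1+5z^4+10z^6)$;
\item[(iii)] the span of $\{18\}$ and the unions of an even number of triples from a fixed partition of $\{1,\dots,15\}$ into five triples, with enumerator $(1+z)(1+10z^6+5z^{12})$.
\end{itemize}
Here $(q,r)=(256,144)$ in (i), and $(q,r)=(32,16)$ in (ii) and (iii). Using $b_1=0$ and $b_k=b_{18-k}$, we obtain
\begin{align*}
28b_2+56b_3+70b_4+56b_5+28b_6+8b_7&\geq 144\cdot 112-b_8\geq 7168,\\
5b_4+5b_5+10b_6+10b_7&\geq 256,\\
5b_5+15b_6+10b_7&\geq 256.
\end{align*}
Add these with multipliers $9/28$, $13$, and $9/4$, and round the coefficients on the left up to integers. This gives
\begin{equation*}
9b_2+18b_3+88b_4+95b_5+173b_6+156b_7\geq 2304+3328+576=6208,
\end{equation*}
which contradicts (\ref{eq:18}).
\end{proof}

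\begin{remark}
Theorem~\ref{thm:18} implies $A(19,4)\leq 13086$. This covers the bound $13087$, which was computed in \cite{TLY23} but could not be certified there. It is weaker than the computer-assisted bound $13081$ of \cite{TY26}.
\end{remark}

\section{Conclusion}\label{sec:concl}

The bound $A(18,4)\leq 6551$ follows from the orthogonality relation (\ref{eq:orth}) for two subspaces, the sets of even size and the cuts of $K_5$. A few more explicit subspaces give $A(17,4)\leq 3272$ and $A(18,4)\leq 6543$.

The proof of Theorem~\ref{thm:main} works because $6552$ is very close to $2^{16}/10$, so that rounding sixteen class sizes to integers costs more than (\ref{eq:upper}) allows. That allowance grows quickly as $M$ moves down from $6552$. We therefore expect that a substantially smaller bound will need a different idea.

\end{document}
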